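# How Many Data Blocks Can a Group-By Feature Survive?

Claude

*Autonomous unpublished manuscript*

## Abstract

OpenFE prunes candidate features by scoring them on small random blocks of rows. Its theoretical justification concerns group-by features, whose values change when rows are removed. We ask into how many blocks a table can be cut before no procedure can recover the score of such a feature from one block. Consider $k$ groups of $h$ rows and accuracy $\varepsilon$. For the group mean, minimum, maximum, median and rank, the answer is $\Theta(\ln k/\ln(1/\varepsilon))$ when groups are large, and we determine the order of the exponent of $k$ when they are small. For the distinct count, three blocks can already be too many. The main ingredient is an extrapolation theorem for sums: for every real distribution, $m$ draws suffice to estimate the distribution function of a sum of $h$ draws with bias $O(e^{-cm^2/h})$. This rate was known for binary variables. We prove it with no assumption on range, moments or atoms, and its exponent has optimal order.

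## 1 Introduction

Automated feature generation produces far more candidates than can be evaluated on a full table. OpenFE (Zhang et al., 2023) therefore splits the rows into $2^q$ data blocks. It scores every candidate on one block with FeatureBoost, discards the worse half, doubles the data and repeats.

For a feature such as the ratio of two columns, a block is simply a smaller sample. A group-by feature behaves differently. Suppose that the candidate is each user's average transaction amount. A block holds only some of the user's transactions, so the average computed there is a different feature from the one that will be deployed. Yet GroupByThenMean is the operator with which Zhang et al. prove that feature generation helps. This raises a question: *how many data blocks can a group-by feature survive?*

Two obstacles stand in the way of an answer. First, recomputing the feature on the block need not be the best procedure, since information can be pooled across groups. Second, each group has its own unknown distribution. For a binary column this distribution is one number, and univariate polynomial approximation applies. For a real column it is infinite-dimensional, and different groups may have unrelated scales, atoms and tails.

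Our contributions are the following.

- We give SumExtrapolate, which reproduces the law of a sum of $h$ draws from any real distribution, to accuracy $\varepsilon$, using $O(\sqrt{h\ln(1/\varepsilon)})$ draws and a signed weight.
- We give matching bounds on the number of usable blocks for five of OpenFE's seven GroupByThen operators. Past this number, pruning can be no better than discarding candidates at random.
- We show that GroupByThenNUnique behaves differently: for large groups it tolerates no fixed number of blocks above two.

## 2 Problem Definition

We use the two-phase model of Zhang et al., allowing noisy targets. A row is a pair $(X,R)$. Here $X\in\mathbb R$ is the column to be aggregated, and $R\in[-1,1]$ is the residual of a fixed base predictor. Each of $k$ groups independently draws a law from an unknown distribution $\mathcal Q$, and then draws $h$ independent rows from that law.

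Let $\tau$ be the candidate feature at the first row of a group, computed from $X_1,\dots,X_h$. Median denotes the lower median. Rank is the rank of $X_1$, with ties averaged, divided by $h$. The population FeatureBoost score is

$$\Delta=\sup_g\ \mathbb E\big[R_1^2-(R_1-g(\tau))^2\big],$$

where $g$ ranges over regression trees with at most 16 leaves, OpenFE's default size. Any fixed number of leaves, at least two, gives the same results.

We model one of $B\ge1$ blocks by keeping each row independently with probability $p=1/B$. An estimator sees the kept rows and their group identifiers. Define $B^*(k,h,\varepsilon)$ as the supremum of those $B$ for which some estimator satisfies

$$\Pr\big(|\hat\Delta-\Delta|\le\varepsilon\big)\ge 2/3\quad\text{for every }\mathcal Q .$$

Throughout, $\ell=\ln(1/\varepsilon)$. The letters $c,C$ denote positive absolute constants that may change between occurrences.

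## 3 SumExtrapolate

The score depends only on $\Pr(\tau\le\theta)$ and $\mathbb E[R_1\mathbf 1\{\tau\le\theta\}]$, as functions of $\theta$. For five of the operators, $\{\tau\le\theta\}$ is a threshold event for a sum. The basic task is thus to estimate the law of $S_h=X_1+\dots+X_h$ from far fewer than $h$ draws from an unknown law $P$.

Algorithm 1 returns a value together with a weight that may be negative. Its parameters are specified in Appendix A.2.

> **Algorithm 1: SumExtrapolate**
>
> **Input:** $h$, $\ell$, independent draws from $P$.
> **Output:** a value $\hat S$ and a weight $W$.
>
> 1. Select a scale $\lambda$ and a center $x_0$. Write each draw as $X=x_0+\lambda A+T$, where $A$ is the bulk part, $T$ is the tail part, and $I$ indicates a tail draw.
> 2. Find an integer $a$ near $h\,\mathbb EA$ by binary search.
> 3. Sample multiplicities $\nu_1,\dots,\nu_{2D}$ summing to $h$. On fresh draws, form $(\alpha,\iota,t)=\sum_i\nu_i(A_i,I_i,T_i)$.
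> 4. Round $\alpha$ randomly and without bias to a neighboring integer $b$. Set $\hat S=hx_0+\lambda b+t$.
> 5. If $\iota>K$ or $|b-a|>K$, set $W=0$. Otherwise let $W$ be the product of the weights from steps 1–3.

### 3.1 The Localization Step

Steps 1 and 2 confine the problem to a window whose size depends only on the accuracy. The scale $\lambda$ is small enough that rounding $S_h$ at that scale is harmless. It is also large enough that a full group contains at most $K=\varepsilon^{-O(1)}$ tail draws and has its bulk sum within $K$ of $a$, with high probability.

### 3.2 The Extrapolation Step

Step 3 counts each draw many times. The signed distribution of the multiplicities is chosen so that the resulting sum has nearly the characteristic function of a true sum of $h$ draws, whatever $P$ is. Passing from characteristic functions to thresholds loses a power of $K$. The error is exponentially small in $D^2/h$, so this loss changes $D$ only by a constant factor.

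## 4 Theoretical Limits of Pruning on Data Blocks

We first state what can be achieved and then what cannot. All proofs are in Appendix A.

**Theorem 4.1.** *Let $h\ge1$, $\ell\ge1$ and $m\ge C\sqrt{h\ell}$. There is a randomized procedure that reads at most $m$ independent draws from $P$ and returns $(\hat S,W)$ with $|W|\le\exp(Ch\ell/m)$, such that for every law $P$ on $\mathbb R$,*

$$\sup_\theta\big|\mathbb E[W\mathbf 1\{\hat S\le\theta\}]-\Pr(S_h\le\theta)\big|\le e^{-\ell}.$$

One consequence does not involve tables. The first $m$ terms of an exchangeable sequence asymptotically determine the law of the sum of its first $o(m^2)$ terms.

**Corollary 4.2.** *If the first $m$ terms of two infinite exchangeable real sequences have the same joint law, then their partial sums satisfy, for every $h$,*

$$\sup_\theta|\Pr(S_h\le\theta)-\Pr(S'_h\le\theta)|\le3e^{-cm^2/h}.$$

*For $\sqrt h\le m\le h/12$, the left side can be as large as $ce^{-Cm^2/h}$.*

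Averaging the weighted outputs over groups answers our question.

**Theorem 4.3.** *Suppose that $C\le\ell\le c\min\{h,\ln k\}$ and $\ln h\le k^{1/4}$. For GroupByThenMean, Min, Max, Median and Rank,*

$$c\sqrt{h/\ell}\,\Big(k^{c/\sqrt{h\ell}}-1\Big)\ \le\ B^*(k,h,\varepsilon)\ \le\ C\sqrt{h/\ell}\,\Big(k^{C/\sqrt{h\ell}}-1\Big).\tag{1}$$

*In particular, $B^*=\Theta(\ln k/\ln(1/\varepsilon))$ when $h\ell\ge\ln^2k$. The upper bound also holds for Std and NUnique.*

Thus enlarging groups that are already large permits no additional blocks. The block gains rows, but the full feature gains resolution at the same pace.

The obstruction also applies to choosing among candidates.

**Corollary 4.4.** *Under the same assumptions, let $B$ exceed the right side of (1), and fix any of the seven operators. Consider a rule that sees one block of a table with $d$ columns and keeps at most $\gamma d$ of the $d$ resulting candidates. For some table distribution, one candidate has $\Delta>2\varepsilon$, all others have $\Delta=0$, and the rule keeps the useful one with probability at most $\gamma+1/k$.*

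The logarithmic saving in Theorem 4.3 is not available for every aggregate.

**Theorem 4.5.** *For every $B>2$ there is a constant $C_B$ with the following property. If $k\ge2$ and $h\ge k^{C_B}$, no estimator recovers the score of GroupByThenNUnique within $1/4$, with probability $2/3$, for every $\mathcal Q$.*

**Can the limit be avoided?** Yes, by sampling groups instead of rows. By uniform convergence over thresholds, $O(\varepsilon^{-2})$ complete groups determine the score of any of the seven operators, whatever $k$ is. This suggests forming a separate set of blocks for each grouping key.

## 5 Related Work

The closest results concern binary observations. Tian et al. (2017) and Vinayak et al. (2019) estimate a population of coin biases from $m$ tosses of each of $k$ coins. Zhang, Wen and Chen (2026) show that the minimax error for pass@$h$, the expected maximum of $h$ binary draws, is $\exp(-\Theta(\min\{m^2,m\ln k\}/h))$ up to constant factors. Lin et al. (2026) find the same resolution for majority voting. The scales in (1) are therefore known for binary problems, and our impossibility proof is a variant of the moment matching used there. Order statistics and ranks reduce to binary problems one threshold at a time. The mean of a real column does not, and Theorem 4.1 shows that it is nevertheless no harder. The threshold of two blocks in Theorem 4.5 reflects the Good–Toulmin (1956) threshold for unseen species; see also Polyanskiy and Wu (2019). Sampling by key is established in databases (Kandula et al., 2016).

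Our proof borrows several ideas. Newman and Rivlin (1976) approximate $x^h$ on $[-1,1]$ with degree of order $\sqrt h$, and Lemma A.1 is an analogue for complex expectations. Its unitary operator comes from the quantum mean estimator of Kothari and O'Donnell (2023). Our localization step is modeled on their binary search and on Hamoudi's (2021) quantile truncation. Those algorithms estimate a mean, whereas we need the entire law of a sum. Reading quantum amplitudes as polynomials follows Beals et al. (2001). Lemma A.2 uses the classical integer representation of threshold functions (Muroga, 1971) and the interpolation behind Zhandry's (2012) small-range distributions. No result on quantum computation is assumed below.

## 6 Conclusion & Limitations

For large groups, row subsampling can save a factor of order $\ln k$ when screening group means and order statistics at a fixed small accuracy, and it cannot save more. This holds without assumptions on the column.

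The results have several limitations. 1) They are worst-case statements with unoptimized constants, so they do not judge the block counts used on particular benchmarks. 2) For Std we prove only the upper bound on $B^*$. 3) We use equal group sizes, a fixed base predictor, and a score defined by one tree. The impossibility results use only stumps, so they also apply to ensembles.

## A Theoretical Results

Auxiliary notation is local to each proof unless it is referred to explicitly.

### A.1 From Powers to Thresholds

**Lemma A.1.** *Let $n,D$ be positive integers with $\sqrt n\le D\le n$. There are real numbers $w(\nu)$, indexed by $\nu\in\mathbb Z_{\ge0}^{2D}$ with $\sum_i\nu_i=n$, such that $\sum_\nu|w(\nu)|\le e^{CD}$ and*

$$\Big|\sum_\nu w(\nu)\,\mathbb E\prod_iZ_i^{\nu_i}-(\mathbb EZ)^n\Big|\le14e^{-D^2/(2n)}$$

*whenever $Z,Z_1,Z_2,\dots$ are i.i.d. on the complex unit circle.*

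*Proof.* Put $\delta=D/n$, $\rho=e^{-\delta}$ and $\varphi=\mathbb EZ$. For $|\zeta|=1$, define

$$V=\frac{\zeta Z-\rho}{1-\rho\zeta Z},\qquad Ug=2\,\mathbb E[Vg]-Vg .$$

Since $|V|=1$, the operator $U$ is unitary on $L^2$ of the law of $Z$. Let $f=(1-\rho U)^{-1}\mathbf 1$ and

$$\kappa(\zeta)=2\,\mathbb Ef-1=1+2\sum_{t\ge1}\rho^t\langle U^t\mathbf 1,\mathbf 1\rangle.\tag{2}$$

The equation for $f$ reads $(1+\rho V)f=1+2\rho\,\mathbb E[Vf]$. Taking expectations shows that its right side equals $\kappa$. Since $1+\rho V=(1-\rho^2)/(1-\rho\zeta Z)$, we get $\mathbb Ef=\kappa(1-\rho\zeta\varphi)/(1-\rho^2)$. Hence

$$\kappa(\zeta)=\frac{1-\rho^2}{1+\rho^2-2\rho\zeta\varphi}=\tanh\delta\,\sum_{j\ge0}\Big(\frac{\zeta\varphi}{\cosh\delta}\Big)^j.\tag{3}$$

Write $\oint$ for the average over $\zeta$. Parseval's identity and (3) give $\oint|\kappa|^2\le1$. Also $\kappa=\langle(1+\rho U)f,(1-\rho U)f\rangle$, so $\operatorname{Re}\kappa=(1-\rho^2)\|f\|^2$. Consequently $\oint\|f\|^2=\tanh\delta/(1-\rho^2)\le1$.

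Let $\kappa_D$ be the series (2) truncated at $t=D$. Then

$$|\kappa-\kappa_D|=2\rho^{D+1}|\langle U^{D+1}f,\mathbf 1\rangle|\le2\rho^D\|f\|.$$

By Cauchy–Schwarz, $\oint|\kappa^2-\kappa_D^2|\le4\rho^D+4\rho^{2D}\le8\rho^D$. By (3),

$$\varphi^n=\frac{\cosh^n\delta}{(n+1)\tanh^2\delta}\oint\zeta^{-n}\kappa^2 .\tag{4}$$

We have $\cosh^n\delta\le e^{n\delta^2/2}$ and $(n+1)\tanh^2\delta\ge n\delta^2\tanh^21>4/7$. Replacing $\kappa$ by $\kappa_D$ in (4) therefore costs at most $14e^{-D^2/(2n)}$.

It remains to expand $\kappa_D$. The number $\langle U^t\mathbf 1,\mathbf 1\rangle$ is a combination of products $\prod_i\mathbb EV^{t_i}$, with $t_i\ge1$ and $\sum t_i=t$, whose coefficients have absolute sum at most $3^t$. The power series of $V$ in $\zeta Z$ has real coefficients with absolute sum $1+2\rho\le3$. Thus $\kappa_D^2$ is a combination of the terms $\zeta^{\sum\nu_i}\,\mathbb E\prod_{i\le2D}Z_i^{\nu_i}$. Its coefficients do not depend on the law of $Z$, and their absolute sum is at most $9\cdot81^D$. Formula (4) selects the terms with $\sum\nu_i=n$ and multiplies them by at most $2e^{D/2}$. ∎

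Now take $n=h$ and $\eta=14e^{-D^2/(2h)}$. For i.i.d. random vectors $Y_i$ and bounded $F$, put

$$\operatorname{Err}(F)=\sum_\nu w(\nu)\,\mathbb EF\Big(\sum_i\nu_iY_i\Big)-\mathbb EF\Big(\sum_{i\le h}Y_i\Big).$$

If $F(y)=\int e^{i\langle u,y\rangle}\,d\omega(u)$, Lemma A.1 gives $|\operatorname{Err}(F)|\le\eta\|\omega\|$. We call the total variation $\|\omega\|$ a *Fourier cost* of $F$. Costs multiply under products. The hat function $H(x)=(1-|x|)_+$ and its translates have cost 1. On the integers, the indicator of $N$ consecutive points has cost $C\ln(2N)$, by the $L^1$ bound for the Dirichlet kernel.

**Lemma A.2.** *Let $Y=(A,I,T)$, where $I\in\{0,1\}$, $T=0$ when $I=0$, and $A=0$ when $I=1$. For an integer $K\ge1$ and real $b,\theta$, let*

$$F(\alpha,\iota,t)=H(\alpha-b)\,\mathbf 1\{0\le\iota\le K\}\,\mathbf 1\{t\le\theta\}.$$

*Then $|\operatorname{Err}(F)|\le CK^5\eta$.*

*Proof.* Fix the law of $(A,I)$. Regard the error as a function $e(\pi)$ of the law $\pi$ of $T$ given $I=1$.

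First let $\pi$ be supported on $M$ points $v_1,\dots,v_M$. Only count vectors $N\in\mathbb Z_{\ge0}^M$ with $\sum N_j\le K$ matter. For each such $N$, impose $N\cdot u\le u_0$ if $N\cdot v\le\theta$, and $N\cdot u\ge u_0+1$ otherwise. A positive multiple of $(v,\theta)$ solves this finite system. Apply Cramer's rule to a basic solution and clear the denominator. This gives an integer solution $(u,u_0)$ with entries bounded by $(M+1)!\,K^{M+1}$.

Replacing each $v_j$ by $u_j$, and $\theta$ by $u_0$, leaves the error unchanged. The last factor of $F$ can now be replaced by the indicator of an integer interval of length at most $(2MK)^{CM}$. Multiplying Fourier costs gives

$$|e(\pi)|\le CM\ln(2MK)\ln(2K)\,\eta.\tag{5}$$

Now let $\pi$ be arbitrary. Given all the $(A_i,I_i)$, a nonzero term of the error involves at most $K$ tail draws. Hence $e(\pi)=\int\Gamma\,d\pi^{\otimes K}$ for a bounded function $\Gamma$ independent of $\pi$. Let $\pi_M$ be the empirical law of $M$ draws from $\pi$. Grouping index tuples by their pattern of equalities gives

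$$\mathbb E\,e(\pi_M)=\sum_\sigma\Gamma_\sigma\,\frac{M(M-1)\cdots(M-|\sigma|+1)}{M^K}.$$

Here $\sigma$ ranges over partitions of $\{1,\dots,K\}$, and $\Gamma_\sigma$ is the mean of $\Gamma$ when one independent draw is used for each part. The right side is $q(1/M)$ for a polynomial $q$ of degree less than $K$, and $q(0)=e(\pi)$.

Put $M_0=4K^2$, and let $\|q\|$ be the maximum of $|q|$ on $[0,1/M_0]$. Markov's polynomial inequality gives $\|q'\|\le2K^2M_0\|q\|$. Every point of this interval is within $M_0^{-2}$ of some $1/M$ with $M_0\le M\le M_0^2$. Therefore $\|q\|\le2\max_M|q(1/M)|$, and (5) completes the proof. ∎

### A.2 Proof of Theorem 4.1

We use Esseen's (1968) concentration inequality. Let $X,X'$ be independent with law $P$, and put $v(x)=\mathbb E\min\{1,(X-X')^2/x^2\}$ for $x>0$. Then

$$\sup_\theta\Pr(|S_h-\theta|\le x)\le C\,(h\,v(x))^{-1/2}.\tag{6}$$

With $v(0)=\Pr(X\ne X')$, the function $v$ is continuous and nonincreasing on $[0,\infty)$ and tends to zero.

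If a procedure returns an output $O$ and a bounded weight $W$, its *weighted law* is the signed measure $E\mapsto\mathbb E[W\mathbf 1\{O\in E\}]$. Call the procedure *proper* if this is a probability measure for every $P$. We run procedures in sequence on fresh draws, let each depend on the earlier outputs, and multiply the weights. By conditioning, their weighted laws compose as kernels. A sequence of proper procedures can therefore be analyzed as an ordinary randomized algorithm. Probabilities in the first two steps below refer to weighted laws.

We first obtain $C\sqrt{h\ell}$ draws and $|W|\le e^{C\sqrt{h\ell}}$. For large constants $C_0$ and then $C_1$, set

$$s=\lceil C_0e^{2\ell}\rceil,\qquad K=s^5,\qquad D=\lceil C_1\sqrt{h\ell}\,\rceil .$$

If $D>h$, return the sum of $h$ draws with weight 1. Assume from now on that $D\le h$.

**Choosing the scale.** If $h\le s^3$, set $\lambda=0$. Otherwise put $d=\lceil\sqrt h/s\rceil$, so that $h/s^2\le d^2\le4h/s^2$. Let $G$ be the distribution function on $[0,1]$ whose density is proportional to

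$$t^{-2}\sin^4\!\big(d\arcsin\sqrt t\big).$$

This expression is at most $\min\{d^4,t^{-2}\}$, and it is at least $(2d/\pi)^4$ for $t\le d^{-2}$. So $G$ gives mass at least $1-C/s$ to $[s/h,s^3/h]$. The Chebyshev recurrence shows that $\sin^2(d\arcsin\sqrt t)$ is a polynomial of degree $d$, divisible by $t$, with absolute coefficient sum at most $e^{Cd}$. Thus $G(t)=\sum_{j=1}^{2d-1}g_jt^j$ with $\sum|g_j|\le e^{Cd}$.

Choose $j$ with probability proportional to $|g_j|$. Return

$$\lambda=\min_{i\le j}\,|X_i-X_i'|/\sqrt{U_i}$$

with weight $\operatorname{sgn}(g_j)\sum_i|g_i|$, where the $U_i$ are independent and uniform on $(0,1)$. The weighted law has total mass 1 and gives mass $G(v(x))$ to $\{\lambda>x\}$. It is therefore the law of $\min\{x\ge0:v(x)\le t\}$ for $t\sim G$, and the procedure is proper. In both cases, with probability at least $1-C/s$,

$$h\,v(\lambda)\le s^3,\qquad\text{and either }\lambda=0\text{ or }h\,v(\lambda)\ge s.\tag{7}$$

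Let $x_0$ be a fresh draw, and define

$$I=\mathbf 1\{|X-x_0|>\lambda\},\qquad T=(X-x_0)I,\qquad A=(X-x_0)(1-I)/\lambda,$$

with $A=0$ if $\lambda=0$. The average of $\mathbb EA^2+\mathbb EI$ over $x_0$ is $v(\lambda)$. By Markov's inequality, outside a further event of probability $1/s$,

$$h(\mathbb EA^2+\mathbb EI)\le s^4.\tag{8}$$

**Locating the bulk.** Put $\mu=\mathbb EA$, $\mu_0=0$, $r_j=s^2h^{-1/2}(3/4)^j$ and $J=\lceil\log_{4/3}\sqrt{h/\ell}\,\rceil$. At stage $j=0,\dots,J-1$, let

$$n_j=\lceil100(4/3)^{2j}\rceil,\qquad Z=\exp\Big(i\,\frac{A-\mu_j}{n_jr_j}\Big).$$

Apply Lemma A.1 with parameters $n_j$ and $\lceil4\sqrt{n_j}\rceil$, and take imaginary parts. This gives a statistic $\Psi$ of $C\sqrt{n_j}$ draws with $|\Psi|\le e^{C\sqrt{n_j}}$ and $|\mathbb E\Psi-\operatorname{Im}(\mathbb EZ)^{n_j}|\le0.1$.

A fair sign $\xi$ with weight $1+\xi\Psi/2$ is a proper coin with mean $\mathbb E\Psi/2$. Toss $\lceil C(\ln s+J-j)\rceil$ such coins, and set $\mu_{j+1}=\mu_j\pm r_j/4$ according to the majority.

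Under (8) we have $|\mu-\mu_0|\le r_0$. Suppose that $|\mu-\mu_j|\le r_j$. If $|\mu-\mu_j|\le r_j/2$, either move gives $|\mu-\mu_{j+1}|\le r_{j+1}$. Otherwise let $\bar A$ be the average of $n_j$ copies of $A$. Then

$$\operatorname{Im}(\mathbb EZ)^{n_j}=\mathbb E\sin\frac{\bar A-\mu_j}{r_j},\qquad \mathbb E|\bar A-\mu|\le r_j/10 .$$

The coin's mean therefore has the sign of $\mu-\mu_j$ and magnitude at least $(\sin\frac12-0.2)/2>0.13$. By Hoeffding's inequality, the move is wrong with probability at most $2^{j-J}/s$. A correct move again gives $|\mu-\mu_{j+1}|\le r_{j+1}$.

Set $a=\lfloor h\mu_J\rfloor$. Outside a further event of probability $1/s$,

$$|h\mu-a|\le s^2\sqrt\ell+1.\tag{9}$$

Both the number of draws and the logarithm of the weight bound are at most

$$C\sum_{j<J}(4/3)^j(\ln s+J-j)\le C\sqrt{h\ell}.$$

**Extrapolating.** Take $w$ from Lemma A.1 with parameters $h,D$. Sample $\nu$ with probability proportional to $|w(\nu)|$, and give it weight $\operatorname{sgn}w(\nu)\sum|w|$. Complete Algorithm 1. Given $(\lambda,x_0,a)$, the weighted mass of $\{\hat S\le\theta\}$ is $\sum_\nu w(\nu)\,\mathbb EF_\theta(\sum_i\nu_iY_i)$, where $Y_i=(A_i,I_i,T_i)$ and

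$$F_\theta(\alpha,\iota,t)=\sum_{b\in\mathbb Z,\ |b-a|\le K}H(\alpha-b)\,\mathbf 1\{0\le\iota\le K\}\,\mathbf 1\{hx_0+\lambda b+t\le\theta\}\in[0,1].$$

By Lemma A.2, this mass is within $CK^6\eta$ of $\mathbb EF_\theta(\sum_{i\le h}Y_i)$. This holds for every $(\lambda,x_0,a)$, including those that violate (7)–(9).

Suppose that (7)–(9) hold. By Markov's and Chebyshev's inequalities, with probability at least $1-2/s$ we have $\sum_{i\le h}I_i\le K$ and $|\sum_{i\le h}A_i-a|\le K-1$. On that event,

$$F_\theta\Big(\sum_{i\le h}Y_i\Big)=\mathbf 1\{S_h\le\theta\},$$

unless $\lambda>0$ and $|S_h-\theta|\le\lambda$. By (6) and (7), this exception has probability at most $Cs^{-1/2}$.

The total bias is thus at most $Cs^{-1/2}+CK^6\eta$. The choices of $C_0$ and $C_1$ make it at most $e^{-\ell}$. The number of draws and $\ln|W|$ are at most $C_2\sqrt{h\ell}$, for an absolute constant $C_2\ge1$.

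**Trading draws for weight.** If $m\ge h$, use the exact sum. If $2C_2\sqrt{h\ell}\le m<h$, put $u=\lfloor m^2/(4C_2^2h\ell)\rfloor\ge1$. Apply the procedure above to $\lfloor h/u\rfloor$ summands, each a sum of $u$ draws. Add $h\bmod u$ fresh draws to its output. This last addition does not increase the uniform bias. The number of draws is at most $C_2\sqrt{hu\ell}+u\le m$, and $\ln|W|\le C_2\sqrt{h\ell/u}\le Ch\ell/m$. ∎

The upper bound in Corollary 4.2 now follows from de Finetti's theorem. Take $\ell=m^2/(C^2h)$. If $\ell\ge1$, the statistic $W\mathbf 1\{\hat S\le\theta\}$ has the same mean under both sequences and has bias at most $e^{-\ell}$ under each. If $\ell<1$, the bound is trivial. Sharpness is proved in A.4.

### A.3 Scoring with Few Blocks

We prove the lower bound in (1). Let $G_0(\theta)=\Pr(\tau\le\theta)$ and $G_1(\theta)=\mathbb E[R_1\mathbf 1\{\tau\le\theta\}]$. Leaf values may be restricted to $[-1,1]$. A leaf $(\theta,\theta']$ with value $g$ contributes

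$$2g\,[G_1(\theta')-G_1(\theta)]-g^2\,[G_0(\theta')-G_0(\theta)].$$

Substituting uniformly $\delta$-accurate estimates of $G_0,G_1$ and maximizing therefore recovers $\Delta$ within $96\delta$.

Put $m=\lceil C_3\max\{\sqrt{h\ell},\,h\ell/\ln k\}\rceil$ with $C_3$ large. The assumptions ensure that $4\le m\le h/2$. From $m$ rows of a group, use one as $(X_1,R_1)$. Given this row and the group's law, $\{\tau\le\theta\}$ is a threshold event for a sum of $h-1$ i.i.d. terms. The terms are:

- $X_i$, for Mean;
- $\mathbf 1\{X_i<X_1\}+\frac12\mathbf 1\{X_i=X_1\}$, for Rank;
- $\mathbf 1\{X_i>\theta\}$, for Min, Max and Median.

Apply Theorem 4.1 to the other $m-1$ rows with accuracy $\varepsilon^2$, using the same randomness for all $\theta$. We obtain a random step function $\Xi(\theta)$ with at most $m+1$ pieces and $|\Xi|\le k^{1/16}$. The means of $\Xi$ and $R_1\Xi$ are uniformly within $\varepsilon^2$ of $G_0$ and $G_1$.

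Take $p=(2m/h)\,k^{-1/(4m)}$, viewed as two successive thinnings. The first leaves at least $m$ rows of a group with probability at least $1/2$. The second keeps $m$ specified rows with probability $k^{-1/4}$. So, with probability at least $0.9$, the number $N$ of groups with at least $m$ kept rows satisfies $N\ge k^{3/4}/4$. Which groups these are is independent of the row values.

Average $\Xi$ and $R_1\Xi$ over these groups. As $\theta$ varies, the vector of their $N$ values takes at most $Nm+1$ values. Symmetrization and the maximal inequality for finitely many sub-Gaussian variables bound the expected uniform deviation by

$$Ck^{1/16}\sqrt{\ln(kh)/N}\le Ck^{-3/16}\le C\varepsilon^2 .$$

Thus $|\hat\Delta-\Delta|\le C\varepsilon^2\le\varepsilon$ with probability at least $2/3$, and $B^*\ge(h/2m)\,k^{1/(4m)}$.

Put $x=\ln k/\sqrt{h\ell}$. Our bound is at least $c\sqrt{h/\ell}\,e^{cx}$ when $x\ge1$, and at least $c\sqrt{h/\ell}\,x$ when $x<1$. Both cases give the claim. ∎

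### A.4 With Too Many Blocks

Let $n$ be an integer with $\sqrt h\le n\le h/12$. Each group draws an angle $\Phi$ from the Fejér density

$$\omega(\phi)=\frac1{2\pi}\sum_{|j|<n}\Big(1-\frac{|j|}n\Big)e^{ij\phi}=\frac{q(\phi)q(-\phi)}{2\pi n},\qquad q(\phi)=\sum_{j=0}^{n-1}e^{ij\phi}.$$

Given $\Phi$, the group's values are i.i.d. Bernoulli$(Z)$, and its rows share a conditionally independent label $R\in\{\pm1\}$. We use two designs.

- **Edge design:** $Z=(1-\cos\Phi)/2$ and $\mathbb E[R\mid\Phi]=\cos2n\Phi$.
- **Central design:** $Z=(1+\sin\Phi)/2$ and $\mathbb E[R\mid\Phi]=\sin2n\Phi$.

In both designs $\mathbb E[RZ^j]=0$ for $0\le j\le n$, by comparing frequencies. So $R$ is a fair sign independent of any $n$ values. In particular, the best base predictor is zero and $R$ is its residual. The *null model* replaces $R$ by an independent fair sign, and it has $\Delta=0$.

**The block is uninformative.** For $x\in\{0,1\}^j$, let $p_x(\phi)=Z^{|x|}(1-Z)^{j-|x|}$. At the complex angle $\phi+iu$, with $u>0$,

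$$\sum_x|p_x|=(|Z|+|1-Z|)^j=\cosh^ju .$$

Cauchy–Schwarz and Parseval give $\int_{-\pi}^{\pi}|\omega(\phi+iu)|\,d\phi\le e^{nu}$. Shifting the contour, we obtain

$$\sum_x\big|\mathbb E[R\,p_x(\Phi)]\big|\le\sum_x\Big|\int_{-\pi}^{\pi}\omega\,p_x\,e^{2in\phi}\,d\phi\Big|\le e^{-nu}\cosh^ju .$$

Average over the number $j\sim\operatorname{Bin}(h,p)$ of kept rows. The total variation distance of one group's data from the null is at most $\exp(-nu+hp(\cosh u-1))$.

Choose $u=\ln(1+n/(hp))$. Since $\cosh u-1\le\frac u2(e^u-1)$, the distance is at most $(1+nB/h)^{-n/2}$. The whole block is therefore within $1/k$ of the null whenever

$$B\ge(h/n)(k^{4/n}-1).\tag{10}$$

**The feature is useful.** If $E=\{\tau\le\theta\}$, the stump with value $\mathbb E[R\mathbf 1_E]$ on $E$ and zero elsewhere shows that $\Delta\ge(\mathbb E[R\mathbf 1_E])^2$.

Write $b(N,l)=2^{-N}\binom N{(N+l)/2}$ and $t_l=(1-|l-2n|/n)_+$. Stirling's formula gives $b(N,l)\ge cN^{-1/2}e^{-Cl^2/N}$ when $|l|\le N/2$ and $l\equiv N\pmod2$. The $t_l$ vanish outside $(n,3n)$, and their sum over either parity is at least $cn$.

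In the edge design, the Fourier expansion of $(1-Z)^h=\cos^{2h}(\Phi/2)$ gives

$$\mathbb E[R(1-Z)^h]=\sum_lt_l\,b(2h,2l)\ge ce^{-Cn^2/h}.\tag{11}$$

This handles six operators.

- For Mean and Max, $\{\tau\le0\}$ is the event that all values are zero. For Min, exchange zeros and ones and use the complementary event.
- For Rank, $\{\tau\le1/2\}$ is $\{X_1=0\}$ with the all-zero event removed, and $\mathbb E[R\mathbf 1\{X_1=0\}]=0$.
- For Std and NUnique, a threshold isolates the constant groups. Adding $\mathbb E[RZ^h]$ to (11) doubles the even terms and cancels the odd ones, so the same bound holds.

For Median, use the central design and put $f(\phi)=\Pr(\tau=0\mid\Phi=\phi)$. If $h=2r+1$, differentiating the binomial distribution function gives $f'=-\beta\cos^h\phi$, where $\beta=\frac h2\binom{2r}r4^{-r}\ge c\sqrt h$. Hence

$$f(\phi)=\frac12-2\beta\sum_{l>0\text{ odd}}b(h,l)\frac{\sin l\phi}l,\qquad|\mathbb E[Rf(\Phi)]|=\beta\sum_{l\text{ odd}}\frac{t_l\,b(h,l)}l\ge ce^{-Cn^2/h}.$$

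If $h=2r$, then $f$ equals the function for $h-1$ plus $\binom{2r-1}r(Z(1-Z))^r$. The added term is even in $\phi$ and contributes nothing.

So $\Delta\ge ce^{-Cn^2/h}$ for all seven operators. Take $n=\lfloor c_1\sqrt{h\ell}\rfloor$ with $c_1$ small. The assumptions on $\ell$ give $\sqrt h\le n\le h/12$ and $\Delta\ge ce^{-\ell/2}>2\varepsilon$. An estimator that succeeds on both this model and the null requires total variation distance at least $1/3$. Under (10) the distance is at most $1/k<1/3$. This proves the upper bound in (1). ∎

*Sharpness in Corollary 4.2.* Take the edge design with $n=m$, and condition on $R=1$ and on $R=-1$. The two exchangeable sequences agree in law on $m$ terms. By (11), their probabilities of $\{S_h\le0\}$ differ by at least $ce^{-Cm^2/h}$. ∎

*Proof of Corollary 4.4.* Give the $d$ columns independent angles. Under the null, some candidate is kept with probability at most $\gamma$. Tie $R$ to that column as above. The other candidates still have score zero, and the law of the block changes by at most $1/k$. ∎

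### A.5 Proof of Theorem 4.5

Constants in this proof may depend on $B$. Fix $p'\in(1/B,1/2)$ and $\rho>1$ with $p'(1+\rho)<1$. For small enough $a>0$,

$$\beta:=\tfrac12\big(e^{ap'(1+\rho)}-1\big)<\gamma:=\tfrac12(1-e^{-a}).$$

Let $r=\lceil\ln h/\ln(1/(\beta\gamma))\rceil$. Then $h\gamma^{2r}\asymp h^\kappa$ and $h\beta^{2r}\asymp h^{-\kappa}$ for some $\kappa>0$. We may assume that $h$ is large.

Define positive variables $\Lambda_\pm$ as follows. With probability $1/2$, $\Lambda_\pm$ is exponential with mean $1/(p'(\rho-1))$. Otherwise it equals $a(L+1)$, where $L\sim\operatorname{Bin}(r,1/2)$ is conditioned on $(-1)^L=\pm1$. Then

$$\mathbb Ee^{-z\Lambda_+}-\mathbb Ee^{-z\Lambda_-}=e^{-az}\Big(\frac{1-e^{-az}}2\Big)^r.\tag{12}$$

The two variables have a common mean $\mu\asymp r$ and second moments $O(r^2)$. Put $N=\lfloor h/\mu\rfloor$.

Each group draws a fair sign $R$, and then draws $N$ independent rates distributed as $\Lambda_R$. Its values are sampled from $\{1,\dots,N\}$ with probabilities proportional to the rates. By symmetry, one value is independent of $R$, so the best base predictor is zero. In the null model the rates are always distributed as $\Lambda_+$, and $\Delta=0$.

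Realize the values as the first $h$ arrivals of independent Poisson processes with these rates. For $t\le1$, the total number $M(t)$ of arrivals by time $t$ has mean $th+O(r)$ and variance $O(Nr^2)$.

**The feature is useful.** Given $R$, the number of symbols seen by time 1 is $\operatorname{Bin}(N,1-\mathbb Ee^{-\Lambda_R})$. It differs from $\tau$ by at most $|M(1)-h|$. So $\tau$ lies within $O(r\sqrt N)$, in $L^2$, of a center determined by $R$. By (12), the two centers are $e^{-a}\gamma^rN$ apart. Since $\gamma^r\sqrt N/r\to\infty$, a stump predicts $R$ with probability tending to one. Thus $\Delta>1/2$ for large $h$.

**The block is uninformative.** Let $\pi_\pm$ be the law of one symbol's count at time $p'$. The difference of the two generating functions at $y$ is (12) at $z=p'(1-y)$. This difference is entire and is bounded by $C\beta^r$ on $|y|=\rho$. Cauchy's estimate gives $|\pi_+(j)-\pi_-(j)|\le C\beta^r\rho^{-j}$. The exponential component gives $\pi_\pm(j)\ge c\rho^{-j}$. Hence $\chi^2(\pi_-\|\pi_+)\le C\beta^{2r}$. By Pinsker's inequality, the joint law of all labels and counts is within $C\sqrt{kN\beta^{2r}}$ of the null.

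These counts simulate the block. In each group, order the $M(p')$ arrivals at random and keep the first $\operatorname{Bin}(h,1/B)$ of them. By Chebyshev's inequality, there are too few arrivals with probability $O(r/h)$ per group. The total variation distance between the two laws of the block is therefore at most

$$C\sqrt{kh^{-\kappa}}+Ckr/h .$$

This is below $1/3$ when $h\ge k^{C_B}$ and $C_B$ is large. The two scores differ by more than $1/2$, so no estimator succeeds on both models. ∎
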